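\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ep}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newenvironment{pf}[1][Proof]{\par\noindent\textbf{#1.}\ }{\hfill$\blacksquare$\par\medskip}

\begin{document}

\begin{center}
\textbf{\Large Analytic Solution of the Francis--Byrnes--Isidori Equations with Hyperbolic Zero Dynamics:\\[0.3ex] A Characterization of the Exosystems}\\[1ex]
Claude. Autonomous unpublished manuscript
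\end{center}

\begin{abstract}
The Francis--Byrnes--Isidori (FBI) equations of nonlinear output regulation are usually solved by power series. We determine the real analytic exosystems, of any dimension and with spectrum on the imaginary axis, for which these series converge for every analytic plant with hyperbolic zero dynamics and every analytic reference. They are exactly the exosystems that become linear and skew-symmetric after an analytic change of coordinates and of time. For any other such exosystem, one fixed second order plant gives a divergent series for a generic reference. No arithmetic or nonresonance condition is imposed on the frequencies.
\end{abstract}

\section{Introduction}\label{sec:intro}
Let a plant and an exosystem be given by
\begin{equation}\label{eqn:sys}
\begin{aligned}
\dot x&=f(x)+g(x)u\\
\dot w&=s(w)\\
y&=h(x)+p(w)
\end{aligned}
\end{equation}
with state $x\in\R^n$, exogenous signal $w\in\R^q$, scalar control $u$ and scalar tracking error $y$. All data are real analytic near the origin, and $f,s,h,p$ vanish there. A \textit{state feedback regulator} is a control law $u(x,w)$ that stabilizes the plant exponentially when $w=0$ and drives $y$ to zero from all small initial states. Isidori and Byrnes \cite{IB}, extending the linear theory of Francis \cite{Fr}, gave the following criterion (see Remark~\ref{rem:neutral} for neutral stability).

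\begin{theorem}[Isidori--Byrnes]
Let the exosystem be neutrally stable and the linearized plant be stabilizable. A state feedback regulator exists precisely when there are $C^k$ maps $\pi,\kappa$ ($k\geq2$), defined near $w=0$ and vanishing there, such that
\begin{equation}\label{eqn:fbi}
\begin{aligned}
\frac{\partial\pi}{\partial w}(w)s(w)&=f(\pi(w))+g(\pi(w))\kappa(w)\\
0&=h(\pi(w))+p(w).
\end{aligned}
\end{equation}
\end{theorem}

When the zero dynamics of the plant are hyperbolic, the FBI equations \eqref{eqn:fbi} reduce to a center manifold equation \cite{IB}. They then have a unique formal solution, which the methods of Huang and Rugh \cite{HR} and Krener \cite{Kr} compute degree by degree. Center manifolds of analytic systems need not be analytic \cite{Carr,Sij}, so this series may diverge. For the planar saddle-node, divergence is well understood and is the generic case \cite{MR,KS}. A neutrally stable exosystem, however, has no nonconstant trajectory tending to the origin, and one may hope for better behavior. Aguilar and Krener \cite{AK} confirmed this for two-dimensional exosystems with nonzero eigenvalues. They deduced analyticity from a theorem of Aulbach \cite{Aul} and based their patchy approximation method on it. Aguilar \cite{Ag} later proved unique solvability for periodic exosystems under a nonresonance condition. More recently, Park, Jang, Astolfi, Shim and Lee \cite{Park} studied solutions of finite smoothness for general exosystems, and their contact with the formal series. These results do not say for which exosystems the series converges.

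In this paper we answer that question in every dimension. Assume that the eigenvalues of the exosystem lie on the imaginary axis. We prove that \eqref{eqn:fbi} has an analytic solution for every plant with hyperbolic zero dynamics and every $p$ if and only if, in suitable analytic coordinates,
\[
s(w)=\mu(w)Sw,\qquad S^{T}=-S,\quad \mu \text{ scalar},\quad \mu(0)=1.
\]
Sufficiency follows from a standard contraction argument. The contribution of the paper is necessity, which we prove in a strong form: if the condition fails, then divergence is generic. Necessity can be read as a linearization theorem. The center manifold equation has no small divisors, and yet its analytic solvability forces the convergence of an orbital linearization of the exosystem, however small the divisors of that problem may be.

Thus the result of \cite{AK} reflects a special property of nondegenerate planar centers. It already fails for a Duffing oscillator together with one sinusoid. It also fails for some neutrally stable exosystems that are formally equivalent to linear ones.

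Section~\ref{sec:main} recalls the reduction to a center manifold equation, states the main theorem, and proves sufficiency. Section~\ref{sec:proof} proves necessity. In Section~\ref{sec:examples} we treat examples, and show that Bruno's arithmetic condition is the sharp one for center manifolds over formally linearizable four-dimensional exosystems with irrational frequency ratio.

\begin{remark}\label{rem:neutral}
An exosystem is \textit{neutrally stable} if $w=0$ is Lyapunov stable and every nearby point is recurrent in both forward and backward time. This implies that all eigenvalues of $\frac{\partial s}{\partial w}(0)$ lie on the imaginary axis. From now on we assume only this spectral property. Zero eigenvalues, resonances and Jordan blocks are allowed.
\end{remark}

%=====================================================
\section{Real analytic solutions to the FBI equations}\label{sec:main}
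Suppose that the plant has relative degree $1\le r<n$ at the origin. In normal coordinates $(z,\xi)$, where $\xi=(h,L_fh,\dots,L_f^{r-1}h)$, the variable $z$ obeys an equation $\dot z=f_0(z,\xi)$. The zero dynamics are \textit{hyperbolic} if $B=\frac{\partial f_0}{\partial z}(0,0)$ has no eigenvalue on the imaginary axis. Put $\varphi=-(p,L_sp,\dots,L_s^{r-1}p)$. As in \cite{IB,AK}, the solutions of \eqref{eqn:fbi} are given by
\[
\pi=(\phi,\varphi),\qquad \kappa=-\frac{L_f^rh(\pi)+L_s^rp}{L_gL_f^{r-1}h(\pi)},
\]
where $L_s\phi=f_0(\phi,\varphi)$. The last equation has the form
\begin{equation}\label{eqn:cm}
\frac{\partial\phi}{\partial w}(w)s(w)=B\phi(w)+Dw+Z(\phi(w),w),\qquad \phi(0)=0,
\end{equation}
with $B$ hyperbolic and $Z$ analytic of order at least two. On homogeneous polynomials of any degree, the Lie derivative along the linear part of $s$ has imaginary spectrum. Hence \eqref{eqn:cm} has a unique formal solution, for real or complex $Z$. An analytic solution exists exactly when this series converges. The planar result is the following.

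\begin{theorem}[Aguilar--Krener \cite{AK}]\label{thm:ak}
If $q=2$ and the exosystem is neutrally stable with nonzero eigenvalues, then the FBI equations have an analytic solution for every plant as above with hyperbolic zero dynamics.
\end{theorem}

\begin{definition}
The exosystem is \textit{orbitally harmonic} if, in some real analytic coordinates centered at the origin, $s(w)=\mu(w)Sw$, where $S$ is skew-symmetric (possibly singular or zero) and $\mu$ is a real analytic scalar function with $\mu(0)=1$.
\end{definition}

For a power series $\psi$ with coefficients $\psi_\alpha$, let $\|\psi\|_\rho=\sum|\psi_\alpha|\rho^{|\alpha|}$. Fix any $\rho>0$ with $\|s\|_\rho<\infty$. Let $\mathcal Z$ be the Banach space of real maps $Z(z,w)$ of order at least two with $\|Z\|_\rho<\infty$. Let $\mathcal P$ be the Banach space of real functions $p(w)$ with $p(0)=0$ and $\|p\|_\rho<\infty$. A set is \textit{meagre} if it is a countable union of nowhere dense sets.

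\begin{theorem}\label{thm:main}
Let $s$ be real analytic near $0\in\R^q$, with $s(0)=0$ and with all eigenvalues of $\frac{\partial s}{\partial w}(0)$ on the imaginary axis.
\begin{enumerate}
\item[(a)] If the exosystem is orbitally harmonic, then the formal solution of \eqref{eqn:cm} converges for every hyperbolic $B$, every $D$ and every analytic $Z$ of order at least two.
\item[(b)] If it is not orbitally harmonic, then for every hyperbolic $B$ and every $D$, the set of $Z\in\mathcal Z$ for which the formal solution converges is meagre.
\item[(c)] If it is not orbitally harmonic, and $F$ is any real analytic function with $F(0)=0$ and $F'(0)F''(0)\ne0$, then the FBI equations of
\begin{equation}\label{eqn:test}
\dot x_1=F(x_1)+x_2,\qquad \dot x_2=u,\qquad y=x_2+p(w)
\end{equation}
have an analytic solution only for a meagre set of $p\in\mathcal P$.
\end{enumerate}
\end{theorem}

Parts (a) and (c) and Baire's theorem give the announced characterization.

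\begin{corollary}\label{cor:main}
For $s$ as in Theorem~\ref{thm:main}, the following are equivalent.
\begin{enumerate}
\item[(i)] The exosystem is orbitally harmonic.
\item[(ii)] The FBI equations have an analytic solution for every analytic plant \eqref{eqn:sys} with relative degree $1\le r<n$ and hyperbolic zero dynamics, and every analytic $p$.
\item[(iii)] They have an analytic solution for the single minimum phase plant \eqref{eqn:test} with $F(x_1)=-x_1+x_1^2$, and every analytic $p$.
\end{enumerate}
\end{corollary}

\begin{pf}[Proof of Theorem~\ref{thm:main}(a)]
We use the Lyapunov--Perron method. Take coordinates in which $s=\mu Sw$ and divide \eqref{eqn:cm} by $\mu$. This gives $\frac{\partial\phi}{\partial w}Sw=B\phi+\tilde Z(\phi,w)$, where $\tilde Z$ and $\partial\tilde Z/\partial z$ vanish at the origin. Let $\mathcal G$ be the exponentially decaying Green's function of $\frac d{dt}-B$ on $\R$, and let $M=\int\|\mathcal G\|\,dt$. Choose $r_1,r_2>0$ so that $\|\partial\tilde Z/\partial z\|\le1/(2M)$ and $|\tilde Z(0,w)|\le r_1/(2M)$ for complex $|z|\le r_1$, $|w|\le r_2$. The Hermitian ball $|w|<r_2$ in $\C^q$ is invariant under $e^{tS}$ for real $t$. Therefore
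\[
\phi\mapsto\int_\R\mathcal G(t)\,\tilde Z\big(\phi(e^{-tS}w),e^{-tS}w\big)\,dt
\]
is a contraction on the holomorphic maps of this ball with $\phi(0)=0$ and $|\phi|\le r_1$. Its fixed point solves the equation.
\end{pf}

\begin{remark}
The exosystems of Theorem~\ref{thm:ak} are nondegenerate planar centers. By the Poincar\'e--Lyapunov center theorem and the Morse lemma, they are tangent to concentric circles in suitable analytic coordinates. Hence they are orbitally harmonic, and (a) contains Theorem~\ref{thm:ak}.
\end{remark}

\begin{example}\label{exm:poles}
Two sinusoids, one of uncertain frequency, are generated by
\[
\dot\zeta_1=i(1+c)\zeta_1,\qquad\dot\zeta_2=i\zeta_2,\qquad\dot c=0,\qquad(\zeta_1,\zeta_2,c)\in\C^2\times\R=\R^5.
\]
This exosystem is neutrally stable. For $\dot z=-z+\re\sum_{m\ge1}(\zeta_1\bar\zeta_2)^m$, the solution of \eqref{eqn:cm} is
\[
\phi=\re\sum_{m\ge1}\frac{(\zeta_1\bar\zeta_2)^m}{1+imc}.
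\]
It is $C^\infty$ near the origin. Its Taylor series diverges, since the coefficient of $(\zeta_1\bar\zeta_2c)^m$ has modulus $m^m/2$. Here the cause is the sequence of poles $c=i/m$. The proof in the next section does not require locating any such singularities.\hfill$\square$
\end{example}

%=====================================================
\section{Construction of the harmonic coordinates}\label{sec:proof}
Throughout this section we assume that the convergence set in (b), or the one in (c), is \textit{not} meagre. We shall prove that the exosystem is orbitally harmonic. The letters $f,g,h$ no longer refer to the plant. We write $P_r=\{w\in\C^q:|w_l|<r\text{ for all }l\}$, $\T=\{w:|w_l|=1\text{ for all }l\}$, and $|\alpha|=\sum|\alpha_l|$ for $\alpha\in\Z^q$. The coefficient of $\ep^j$ in a series is denoted by $[\ep^j]$.

The method has four steps.
\begin{enumerate}
\item We turn the assumption into a uniform bound for a family of scalar linear equations.
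\item We introduce an amplitude $\ep$ and use the complex angle of one oscillator as a new time. By polynomial extrapolation, we bound the Laplace transforms of the Taylor coefficients in $\ep$ of the retimed flow.
\item We deduce that these coefficients are bounded by $C^j$, uniformly in time.
\item Averaging linearizes the retimed flow away from a hyperplane. We then remove the singularity along that hyperplane and restore the real structure.
\end{enumerate}

\subsection*{Step 1. A uniform bound}
The first lemma is a Baire category form of the extrapolation principle used by Ilyashenko \cite{Il} and P\'erez-Marco \cite{PM} in the study of divergent normalizations.

\begin{lemma}\label{lem:baire}
Let $\Phi_k$ be continuous polynomials on a real Banach space, with $\deg\Phi_k\le n_k$ and $n_k\ge1$. If $\sup_k|\Phi_k|^{1/n_k}$ is finite on a non-meagre set, then it is bounded on every bounded subset of the complexified space.
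\end{lemma}
\begin{pf}
For some $M$, the closed set where the supremum is at most $M$ contains a ball $\|e-e_0\|\le\delta$. Let $e_1,e_2$ be real vectors of norm at most $R$, where $R\ge\delta$. Then $|\Phi_k(e_0+t_1e_1+t_2e_2)|\le M^{n_k}$ for real $|t_1|,|t_2|\le\tau:=\delta/(2R)$. By Bernstein's inequality, a polynomial of degree $d$ bounded by $1$ on $[-\tau,\tau]$ is bounded by $(3/\tau)^d$ on the closed unit disc. Applying this in each variable gives $|\Phi_k(e_0+e_1+ie_2)|\le(9M/\tau^2)^{n_k}$.
\end{pf}

\begin{lemma}\label{lem:uniform}
There are $\lambda_0\in\C$ with $\re\lambda_0\ne0$, and $\delta,C>0$, with the following property. If $b$ and $g$ are holomorphic on $P_{2\rho}$ and of order at least two, with $|b|\le\delta$ and $|g|\le1$, then the formal solution of
\begin{equation}\label{eqn:lin}
(\lambda_0+b-L_s)\psi=g
\end{equation}
satisfies $|\psi_\alpha|\le C^{|\alpha|}$.
\end{lemma}
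\begin{pf}
Let $\phi^{[k]}$ be the homogeneous part of degree $k$ of the formal solution $\phi$.

In case (b), $\phi^{[1]}$ does not depend on $Z$. For $k\ge2$, $\phi^{[k]}$ depends linearly on the lower order parts and on products of one coefficient of $Z$ with at least two factors. These factors are components of $w$ or of lower order parts, and their degrees in $w$ add up to $k$. By induction, $\phi^{[k]}$ is a polynomial of degree at most $k-1$ in finitely many coefficients of $Z$. Lemma~\ref{lem:baire} gives $|\phi_\alpha|\le C^{|\alpha|}$ uniformly on bounded sets of complex $Z$. Let $Be=\lambda_0e$ with $e\neq0$. The solutions for $Z=b(w)z-g(w)e$ and for $Z=b(w)z$ differ by $\psi e$, and the claim follows.

In case (c), the equation is $L_s\phi=F(\phi)-p$. Now $\phi^{[k]}$ depends linearly on $p^{[k]}$, on the lower order parts, and on products of lower order parts of total degree $k$. So it has degree at most $k$ in $p$, and again $|\phi_\alpha|\le C^{|\alpha|}$ on bounded sets of complex $p$. Let $\lambda_0=F'(0)$. Since $F''(0)\ne0$, for small $\delta$ we may define $\phi_0=(F')^{-1}(\lambda_0+b)$ and $p_0=F(\phi_0)-L_s\phi_0$. The norms $\|p_0\|_\rho$ and $\|g\|_\rho$ are bounded independently of $b$ and $g$. The derivative at $\eta=0$ of the solution for $p_0+\eta g$ solves \eqref{eqn:lin}. Cauchy's estimate in $\eta$ finishes the proof.
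\end{pf}

We now normalize the exosystem. Let $i\omega_1,\dots,i\omega_q$ be its eigenvalues and put $\Lambda=\operatorname{diag}(i\omega_l)$. Since $s$ is real, the nonzero $\omega_l$ occur in opposite pairs. In particular,
\begin{equation}\label{eqn:trace}
\omega_1+\dots+\omega_q=0.
\end{equation}
Multiplying $s$ and $\lambda_0$ by a nonzero real constant affects neither the conclusion of Lemma~\ref{lem:uniform} nor the property to be proved. We may therefore assume
\[
\sigma:=\re\lambda_0>0,\qquad\text{and}\qquad\omega_1=1,\quad\omega_2=-1\quad\text{if }\Lambda\ne0.
\]
Pass to complex linear coordinates in which the linear part of $s$ is $\Lambda+N$, where $N$ is strictly triangular for some ordering of the indices. After dilating these coordinates, Lemma~\ref{lem:uniform} provides $R\ge2$, $M$ and $\delta$ such that
\begin{equation}\label{eqn:H}
|\psi_\alpha|\le M2^{-|\alpha|}\sup_{P_R}|g|
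\end{equation}
whenever $b,g$ are holomorphic on $P_R$, of order at least two, and $|b|\le\delta$.

Choose integers $d_l\in[q,2q-1]$ such that $d_k>d_l$ whenever $N_{lk}\ne0$. Put
\[
\Delta_\ep w=(\ep^{d_1}w_1,\dots,\ep^{d_q}w_q),\qquad s^\ep(w)=\Delta_\ep^{-1}s(\Delta_\ep w).
\]
A monomial $w^\alpha$ in the $l$th component acquires the power $\ep^{d\cdot\alpha-d_l}$, and $d\cdot\alpha-d_l\ge|\alpha|-1$ if $|\alpha|\ge2$. Hence
\begin{equation}\label{eqn:scaled}
s^\ep(w)=\Lambda w+\sum_{k\ge1}\ep^kQ_k(w),
\end{equation}
where $Q_k$ is a polynomial map of degree at most $k+1$ with $Q_k(0)=0$. On any given polydisc, $s^\ep$ is holomorphic in $(w,\ep)$ for small $|\ep|$.

The estimate \eqref{eqn:H} remains true when $s$ is replaced by $s^\ep$ with $|\ep|\le1$. For $|\ep|=1$ this holds because $\Delta_\ep$ preserves polydiscs. Moreover, $\lambda_0+b-L_{s^\ep}$ maps $w^\alpha$ to $(\lambda_0-i\alpha\cdot\omega)w^\alpha$ plus monomials of weight greater than $d\cdot\alpha$. So, for fixed $b$ and $g$, each $\psi_\alpha$ is a polynomial in $\ep$, and the maximum principle applies.

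\subsection*{Step 2. The retimed flow and its Laplace transform}
Define
\[
v=\frac{s^\ep_1(w)}{iw_1}\quad\text{if }\Lambda\ne0,\qquad v=1\quad\text{if }\Lambda=0,\qquad\qquad Y=\frac{s^\ep}{v}.
\]
If $\Lambda\neq 0$, the first component of $Y$ is exactly $iw_1$. In both cases \eqref{eqn:scaled} gives
\begin{equation}\label{eqn:LY}
L_Y=\sum_{l=1}^q\Big(i\omega_l+\sum_{k\ge1}\ep^kc_{l,k}(w)\Big)w_l\frac{\partial}{\partial w_l},
\end{equation}
where $c_{l,k}$ is a Laurent polynomial whose exponents satisfy $|\alpha|\le3k$. Indeed, $Q_{k,l}/w_l$ has this property, and the property is preserved on multiplying series and on inverting $v=1+O(\ep)$. Let $|\cdot|_1$ denote the sum of the moduli of the Laurent coefficients. The series in \eqref{eqn:LY} are holomorphic near $\T\times\{0\}$, so there is $r_0\in(0,1)$ with
\begin{equation}\label{eqn:r0}
\sum_{k\ge1}r_0^k\,|c_{l,k}|_1\le1\qquad\text{for all }l.
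\end{equation}

Let $\gamma(t)$ and $\Gamma(t)$ be the trajectories of $s^\ep$ and of $Y$ that start at a point $a\in\T$. In what follows, $C$ and $c$ denote positive constants that may change from line to line. They never depend on $a$, on time, or on the indices $j,m,\alpha$. On compact subsets of $(\C\setminus\{0\})^q$, both fields satisfy $\dot w_l/w_l=i\omega_l+O(\ep)$. Hence, for $|\im t|\le1$ and $|\ep|\le c/(1+|t|)$, both trajectories exist, are holomorphic in $(t,\ep)$, and satisfy
\begin{equation}\label{eqn:apriori}
\gamma_l(t)=a_le^{i\omega_lt}e^{O(|\ep t|)},\qquad \Gamma_l(t)=a_le^{i\omega_lt}e^{O(|\ep t|)}.
\end{equation}
In particular, each Taylor coefficient in $\ep$ of a Laurent monomial $\Gamma(t)^\alpha$ is defined for all $t\ge0$ and grows at most polynomially in $t$.

\begin{lemma}\label{lem:laplace}
There is a closed disc $\mathcal D\subset\{\re\lambda>\sigma/2\}$, of positive radius and centered at $\lambda_0$, such that
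\[
\left|\int_0^\infty e^{-\lambda t}\,[\ep^j]\Gamma(t)^\alpha\,dt\right|\le C^{j+|\alpha|+1}
\]
for all $\lambda\in\mathcal D$, $a\in\T$, $j\ge0$ and $\alpha\in\Z^q$.
\end{lemma}
\begin{pf}
We would like to use \eqref{eqn:H} with $\lambda_0+b=\lambda v$ and $g=vw^\alpha$. These data may have poles and need not vanish at the origin, so we reach them through a family of admissible data. Let
\[
I(w)=w_1\cdots w_q,\qquad J_\eta(w)=\frac{I(w)}{I(a)+\eta\,(I(w)-I(a))},
\]
and put
\[
b_\eta=(\lambda v-\lambda_0)J_\eta^3,\qquad g_\eta=v\,w^\alpha J_\eta^{|\alpha|+3}.
\]
Since $J_1=1$, the desired data are $b_1$ and $g_1$.

First let $|\eta|\le\eta_0:=1/(2R^q+2)$. The denominator of $J_\eta$ then has modulus at least $1/2$ on $P_R$. The function $(v-1)I$ is holomorphic and $O(\ep)$ on $P_R$, and $w^\alpha I^{|\alpha|}$ is a polynomial. So $b_\eta$ and $g_\eta$ are holomorphic on $P_R$ and of order at least two. We can choose $\mathcal D$ and $\ep_0\in(0,1)$, independently of $a,\alpha,\eta$, so that $|b_\eta|\le\delta$ and $|g_\eta|\le C^{|\alpha|+1}$ for $\lambda\in\mathcal D$ and $|\ep|\le\ep_0$. The solution $\psi_\eta$ of
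\[
(\lambda_0+b_\eta-L_{s^\ep})\psi_\eta=g_\eta
\]
has Taylor coefficients in $w$ that are holomorphic in $\ep$. By \eqref{eqn:H}, it is holomorphic on $P_2\times\{|\ep|<\ep_0\}$ and bounded by $C^{|\alpha|+1}$ for $w\in P_{3/2}$. Therefore
\begin{equation}\label{eqn:smalleta}
|[\ep^j]\psi_\eta(a)|\le C^{j+|\alpha|+1}\qquad(|\eta|\le\eta_0).
\end{equation}

Now let $|\eta|\le1$, and define
\[
E_\eta(t)=\exp\Big(-\int_0^t\big(\lambda_0+b_\eta(\gamma(\tau))\big)d\tau\Big),\qquad
\Pi(\eta)=\int_0^\infty[\ep^j]\big\{E_\eta(t)g_\eta(\gamma(t))\big\}\,dt.
\]
By \eqref{eqn:trace} and \eqref{eqn:apriori},
\begin{equation}\label{eqn:I}
I(\gamma(t))-I(a)=O(|\ep|t).
\end{equation}
Thus $\lambda_0+b_\eta(\gamma(t))=\lambda+O(|\ep|(1+t))$, and $|E_\eta(t)|\le Ce^{-t\re\lambda}$ on the disc $|\ep|\le c/(1+t)^2$. By Cauchy's estimate on this disc, the integrand defining $\Pi$ decays exponentially in $t$.

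The parameter $\eta$ enters only through $\eta(I(\gamma)-I(a))$. By \eqref{eqn:I}, for each $t$ the product $E_\eta(t)g_\eta(\gamma(t))$ is therefore a power series in $\ep$ and $\ep\eta$. It follows that \textit{$\Pi$ is a polynomial of degree at most $j$}.

For $|\eta|\le\eta_0$ and $|\ep|\le c/(1+T)^2$, integration along $\gamma$ gives
\[
\psi_\eta(a)=\int_0^TE_\eta(t)g_\eta(\gamma(t))\,dt+E_\eta(T)\psi_\eta(\gamma(T)).
\]
By Cauchy's estimate, the coefficient of $\ep^j$ in the last term tends to zero as $T\to\infty$. So $\Pi(\eta)=[\ep^j]\psi_\eta(a)$ for $|\eta|\le\eta_0$. The degree bound and \eqref{eqn:smalleta} now yield
\[
|\Pi(1)|\le\eta_0^{-j}\max_{|\eta|=\eta_0}|\Pi(\eta)|\le C^{j+|\alpha|+1}.
\]

It remains to identify $\Pi(1)$. Put $\theta(t)=\int_0^tv(\gamma(\tau))\,d\tau=t+O(|\ep|t)$. Then $\gamma(t)=\Gamma(\theta(t))$ and $E_1(t)=e^{-\lambda\theta(t)}$. For fixed $\alpha$ and $|\ep|\le c/(1+T)^2$, we obtain
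\[
\int_0^TE_1\,g_1(\gamma)\,dt=\int_0^{\theta(T)}e^{-\lambda\tau}\Gamma(\tau)^\alpha d\tau
=\int_0^Te^{-\lambda\tau}\Gamma(\tau)^\alpha d\tau+O(e^{-T\re\lambda}).
\]
Take the coefficient of $\ep^j$ and let $T\to\infty$. This shows that $\Pi(1)$ is the integral in the statement.
\end{pf}

\subsection*{Step 3. Boundedness of the retimed flow}
The estimate \eqref{eqn:apriori} controls the flow only on a disc in $\ep$ that shrinks as $t$ grows. The next lemma replaces it by a fixed disc.

\begin{lemma}\label{lem:bounded}
We have $|[\ep^j]\Gamma(t)|\le C^j$ for all $j\ge1$, $t\ge0$ and $a\in\T$.
\end{lemma}
\begin{pf}
Fix $a$ and $l$, and write
\[
\Gamma_l(t)=a_le^{i\omega_lt}e^{\chi(t,\ep)},\qquad\chi(t,\ep)=\sum_{j\ge1}\chi_j(t)\ep^j.
\]
It suffices to show that $|\chi_j(t)|\le C^j$. For $m\ge1$, let $N_m$ be the least number $\geq1$ such that
\[
|\chi_j(t)|\le\big(N_me^{\sigma t/(4m)}\big)^j\qquad(1\le j\le m,\ t\ge0).
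\]
By \eqref{eqn:apriori}, $|\chi_j(t)|\le(C(1+t))^j$, and so $N_m\le Cm$. We shall find a constant $\vartheta\in(0,1)$ such that
\begin{equation}\label{eqn:boot}
N_m\le C\,N_{12m}^{\,1-\vartheta}\qquad(m\ge1).
\end{equation}
Iterating this $k$ times, with $C\geq1$, gives $N_m\le C^{1/\vartheta}(C\,12^km)^{(1-\vartheta)^k}$. Letting $k\to\infty$, we get $N_m\le C^{1/\vartheta}$. Letting $m\to\infty$ in the definition of $N_m$ then proves the lemma.

To prove \eqref{eqn:boot}, fix $1\le j\le m$ and a sign, and set
\[
G(t)=[\ep^j]e^{\pm m\chi(t,\ep)},\qquad\hat G(\lambda)=\int_0^\infty e^{-\lambda t}G(t)\,dt.
\]
Then $G(0)=0$, and $\hat G$ is holomorphic for $\re\lambda>0$.

\smallskip
\textit{(1) A bound in a half-plane.} The Taylor polynomial of $\chi$ of degree $m$ has modulus at most $1$ on the circle $|\ep|=(2N_me^{\sigma t/(4m)})^{-1}$. By Cauchy's estimate, $|G(t)|\le(2e)^mN_m^je^{\sigma t/4}$. Hence
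\begin{equation}\label{eqn:half}
|\hat G(\lambda)|\le C^mN_m^j\qquad(\re\lambda\ge\sigma/2).
\end{equation}

\textit{(2) A bound for large $\lambda$.} Differentiation along the flow gives
\[
G^{(k)}(0)=a_l^{\mp m}\,[\ep^j]\big((L_Y\mp im\omega_l)^kw_l^{\pm m}\big)(a).
\]
Consider the space of sums $\sum_{\ell\le m}\ep^\ell f_\ell$, taken modulo $\ep^{m+1}$, where $f_\ell$ is a Laurent polynomial with exponents $|\alpha|\le m+3\ell$. Give it the norm $\sum r_0^\ell|f_\ell|_1$. By \eqref{eqn:LY} and \eqref{eqn:r0}, the operator $L_Y\mp im\omega_l$ acts on this space with norm at most $Km$, where $K=5(1+\max_k|\omega_k|)$. Thus $|G^{(k)}(0)|\le r_0^{-m}(Km)^k$. Since $G$ is analytic along $\R$, it equals its Taylor series, which is entire. Consequently $\hat G(\lambda)=\sum_{k\ge1}G^{(k)}(0)\lambda^{-k-1}$ for $\re\lambda>Km$. By analytic continuation this holds for $\re\lambda>0$, $|\lambda|>Km$. Hence
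\begin{equation}\label{eqn:tail}
|\hat G(\lambda)|\le C^m|\lambda|^{-2}\qquad(\re\lambda>0,\ |\lambda|\ge2Km).
\end{equation}

\textit{(3) An improved bound on a line.} We claim that
\begin{equation}\label{eqn:line}
|\hat G(\lambda)|\le C^mN_m^{(1-\vartheta)j}\qquad(\re\lambda=\sigma,\ |\im\lambda|\le2Km).
\end{equation}
Suppose first that $\Lambda\ne0$. Then $\Gamma_1(t)=a_1e^{it}$ exactly, which is the purpose of the change of time. For $k\in\Z$, apply Lemma~\ref{lem:laplace} to the monomial $w_l^{\pm m}w_1^k$. It gives $|\hat G|\le C^{m+|k|}$ on the disc $\mathcal D-i(k\pm m\omega_l)$. So each $\lambda$ in \eqref{eqn:line} lies within distance $1$ of the center of a vertical translate of $\mathcal D$ on which $|\hat G|\le C^m$.

Consider the harmonic measure of $\partial\mathcal D$ in $\{\re\lambda>\sigma/2\}\setminus\mathcal D$, extended by the value $1$ on $\mathcal D$. Let $\vartheta\in(0,1)$ be a lower bound for it on the segment $\lambda_0+i[-1,1]$. Then \eqref{eqn:line} follows from \eqref{eqn:half} and the two-constants theorem \cite{Ran}.

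Suppose next that $\Lambda=0$. Then $L_Y$ raises the order in $\ep$, so $G$ is a polynomial of degree at most $m$. Hence $\hat G$ is a polynomial in $1/\lambda$ of degree at most $m+1$. By Lemma~\ref{lem:laplace} it is bounded by $C^m$ on the fixed disc $\{1/\lambda:\lambda\in\mathcal D\}$. It is therefore bounded by $C^m$ for $|1/\lambda|\le1/\sigma$, and \eqref{eqn:line} holds again.

Laplace inversion on the line $\re\lambda=\sigma$, using \eqref{eqn:tail} and \eqref{eqn:line}, now gives
\begin{equation}\label{eqn:powers}
\big|[\ep^j]e^{\pm m\chi(t,\ep)}\big|\le C^me^{\sigma t}N_m^{(1-\vartheta)j}\qquad(1\le j\le m,\ t\geq0).
\end{equation}

\textit{(4) Taking logarithms.} Fix $t\geq 0$. Let $A_\pm(\zeta)$ be the Taylor polynomial of degree $m$ of $\exp\big(\pm m\chi(t,\zeta N_m^{\vartheta-1})\big)$. By \eqref{eqn:powers}, $|A_\pm|\le H^m$ on the unit disc, where $H=Ce^{\sigma t/m}\ge2$. The polynomial $A_+A_--1$ vanishes to order at least $m+1$. By the Schwarz lemma,
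\[
|A_+A_--1|\le2H^{2m}|\zeta|^{m+1}\le\tfrac12\qquad(|\zeta|\le H^{-2}).
\]
So $A_+$ has no zero in this disc. There the function $\frac1m\log A_+$ is holomorphic, vanishes at $0$, and has real part at most $\log H$. By Carath\'eodory's inequality, its $j$th Taylor coefficient has modulus at most $2H^{2j}\log H\le H^{3j}$. For $j\le m$ that coefficient is $\chi_j(t)N_m^{(\vartheta-1)j}$. Hence
\[
|\chi_j(t)|\le\big(Ce^{3\sigma t/m}N_m^{1-\vartheta}\big)^j\qquad(1\le j\le m).
\]
Replacing $m$ by $12m$ gives \eqref{eqn:boot}.
\end{pf}

\subsection*{Step 4. Linearization}

\begin{lemma}\label{lem:complex}
If $\Lambda=0$, then $s=0$. If $\Lambda\ne0$, then there are holomorphic coordinates $\zeta$, centered at the origin, in which $s=\mu(\zeta)\Lambda\zeta$ with $\mu$ holomorphic and $\mu(0)=1$.
\end{lemma}
\begin{pf}
Regard $\Gamma$ as a function $\Gamma(t,w)$ of its initial point. Its coefficients are given by the Lie series $[\ep^j]\Gamma=\sum_k\frac{t^k}{k!}[\ep^j]L_Y^kw$. They are Laurent polynomials with exponents $|\alpha|\le3j+1$, in which only $w_1$ can have negative powers. Also $\partial_t\Gamma=L_Y\Gamma$.

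If $\Lambda=0$ and $j\geq1$, then $[\ep^j]\Gamma$ is a polynomial in $t$ that vanishes at $t=0$. By Lemma~\ref{lem:bounded} it is bounded on $t\ge0$ for $w\in\T$, so it is zero. Hence $s=0$. From now on let $\Lambda\ne0$.

\smallskip
\textit{(1) Averaging.} This is the classical argument of Cartan and Bochner. Put
\[
\Omega_r=\{w\in P_r:|w_1|>1/r\}.
\]
Lemma~\ref{lem:bounded} bounds each Laurent coefficient of $[\ep^j]\Gamma$ by $C^j$. In view of the bound on the exponents, $|[\ep^j]\Gamma(t,w)|\le C^j$ for $w\in\Omega_6$, $t\geq0$ and $j\ge1$. The averages $h_T=\frac1T\int_0^Te^{-t\Lambda}\Gamma(t,w)\,dt$, formed coefficient by coefficient, satisfy the same bound, and
\[
(L_Y-\Lambda)h_T=\frac1T\big(e^{-T\Lambda}\Gamma(T,w)-w\big).
\]
Along a suitable sequence $T\to\infty$ all coefficients converge. The limit $h=w+O(\ep)$ is holomorphic for $w\in\Omega_6$ and small $\ep$, and $L_Yh=\Lambda h$. For small $\ep$ it has a holomorphic right inverse $\tilde h(w,\ep)=w+O(\ep)$ on $\Omega_5$. This inverse satisfies
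\begin{equation}\label{eqn:inverse}
\frac{\partial\tilde h}{\partial w}\Lambda w=Y(\tilde h).
\end{equation}

\textit{(2) Normalization.} The map $\tilde h$ may contain negative powers of $w_1$. To remove them, we compose it with a map that permutes the orbits of $\Lambda w$.

Write $L=L_{\Lambda w}$. Let $\mathcal B$ be the Banach algebra of series $\sum f_\alpha w^\alpha$, $\alpha\in\Z\times\N^{q-1}$, with norm $\sum|f_\alpha|2^{|\alpha|}$. Its elements are holomorphic on $\Omega_2$. Call a vector monomial $w^\alpha e_l$ \textit{resonant} if $\alpha\cdot\omega=\omega_l$. Define three closed subspaces:
\begin{itemize}
\item $\mathcal T\subset\mathcal B$ is spanned by the $w^\alpha$ with $\alpha\cdot\omega\ne0$;
\item $\mathcal R\subset\mathcal B^q$ is spanned by the resonant monomials;
\item $\mathcal W\subset\mathcal B^q$ is spanned by the resonant monomials and the $w^\alpha e_2$ with $\alpha_2\ge1$.
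\end{itemize}
Let $\operatorname{pr}:\mathcal B^q\to\mathcal W$ be the projection that deletes all other monomials. For small $\tau\in\mathcal T$ and $\varrho\in\mathcal R$, put
\[
V=e^{\tau\Lambda}(w+\varrho),\qquad\Psi=\tilde h(V,\ep).
\]
We have $\|V_l\|\le3$ and $\|1/V_1\|\le3$, while the Laurent coefficients of $\tilde h$ are $O(4^{-|\alpha|})$. So $\Psi\in\mathcal B^q$ depends holomorphically on $(\tau,\varrho,\ep)$. Since $\omega_2=-1$, the derivative of $\operatorname{pr}(\Psi-w)$ with respect to $(\tau,\varrho)$ at $(0,0,0)$ is
\[
(\tau,\varrho)\mapsto\operatorname{pr}(\varrho+\tau\Lambda w)=\varrho-i\tau w_2e_2.
\]
This is an isomorphism of $\mathcal T\times\mathcal R$ onto $\mathcal W$. The implicit function theorem gives $\tau$ and $\varrho$, holomorphic in $\ep$ and vanishing at $\ep=0$, with $\operatorname{pr}(\Psi-w)=0$. Thus $U=\Psi-w$ has no resonant monomials, and its second component does not depend on $w_2$.

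Since $L\varrho=\Lambda\varrho$, we have $LV=(1+L\tau)\Lambda V$. Together with \eqref{eqn:inverse}, this gives
\begin{equation}\label{eqn:conj}
L\Psi=\nu\,s^\ep(\Psi),\qquad\nu=\frac{1+L\tau}{v(\Psi)}.
\end{equation}
Here $\nu$ is holomorphic for $w\in\Omega_2$ and small $\ep$. In particular, it has no negative powers of $w_2$.

\smallskip
\textit{(3) Absence of poles.} Write $U=\sum_{j\ge1}\ep^jU_j$ and $\nu=1+\sum_{j\ge1}\ep^j\nu_j$. We show by induction that $U_j$ and $\nu_j$ are polynomials, with $U_j(0)=0$. At order $j$, equation \eqref{eqn:conj} reads
\[
(L-\Lambda)U_j-\nu_j\Lambda w=T_j,\qquad T_j=[\ep^j]\Big((\nu-1)\Lambda U+\nu\sum_{k\ge1}\ep^kQ_k(w+U)\Big).
\]
The map $T_j$ involves only terms of lower index. So it is a polynomial map vanishing at $0$. The second component of the equation is
\[
(L+i)U_{j,2}+i\nu_jw_2=T_{j,2}.
\]
The first term is independent of $w_2$ and the second is divisible by $w_2$. Therefore
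\[
\nu_j=\frac{T_{j,2}-T_{j,2}|_{w_2=0}}{iw_2},
\]
which is a polynomial. Hence $(L-\Lambda)U_j$ is a polynomial map vanishing at $0$. The operator $L-\Lambda$ multiplies each nonresonant monomial by a nonzero number, so the same is true of $U_j$. This completes the induction.

It follows that $\Psi$ and $\nu$ have no negative powers of $w_1$. They extend holomorphically to $P_2$, where \eqref{eqn:conj} persists, and $\Psi(0)=0$. For a small fixed $\ep\ne0$, the map $\zeta\mapsto\Delta_\ep\Psi(\zeta)$ is a change of coordinates near $0$. In these coordinates $s=\mu\Lambda\zeta$ with $\mu=1/\nu$. Finally, $i\mu(0)$ is one of the finitely many eigenvalues of $\frac{\partial s}{\partial w}(0)$, and it tends to $i$ as $\ep\to0$. So $\mu(0)=1$ for small $\ep$.
\end{pf}

The coordinates just constructed may be complex. The following lemma allows us to make them real. It will be used again in Section~\ref{sec:examples}.

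\begin{lemma}\label{lem:cofactor}
Let $s=\mu\Lambda\zeta$ in holomorphic coordinates $\zeta$, where $\mu(0)=1$ and $\Lambda$ is diagonal and imaginary. Let $f$ and $b$ be holomorphic germs with $f(0)=0$, $df(0)\ne0$ and $L_sf=bf$. Then $b=b(0)\mu+L_s\beta$ for some holomorphic germ $\beta$ with $\beta(0)=0$.
\end{lemma}
\begin{pf}
We have $L_{\Lambda\zeta}f=(b/\mu)f$. So, in a small polydisc, the smooth hypersurface $f=0$ is invariant under $e^{t\Lambda}$ for real $t$. The linear part of $f$ is an eigenfunction of $L_{\Lambda\zeta}$ with eigenvalue $b(0)$, which is therefore imaginary. Let
\[
\tilde f(\zeta)=\lim_{T\to\infty}\frac1T\int_0^Te^{-b(0)t}f(e^{t\Lambda}\zeta)\,dt.
\]
This is the sum of the terms of $f$ that have eigenvalue $b(0)$. It vanishes on $f=0$ and has the same linear part as $f$. Hence $f=e^\beta\tilde f$ with $\beta$ holomorphic and $\beta(0)=0$. Since $L_s\tilde f=b(0)\mu\tilde f$, the claim follows.
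\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:main}(b) and (c)]
Suppose that one of the convergence sets is not meagre. If $\Lambda=0$, then $s=0$ by Lemma~\ref{lem:complex}, and this exosystem is orbitally harmonic. Otherwise take $\zeta$ and $\mu$ from Lemma~\ref{lem:complex}, and regard them as functions of the original real coordinates $w$. For a germ $f$, write $f^*(w)=\overline{f(\bar w)}$.

Since $s$ is real, $L_s\zeta_1=i\mu\zeta_1$ implies $L_s\zeta_1^*=-i\mu^*\zeta_1^*$. By Lemma~\ref{lem:cofactor}, the real function $\mu_0=(\mu+\mu^*)/2$ can be written as $\mu+L_s\beta$, with $\beta$ holomorphic and $\beta(0)=0$. The coordinates $\tilde\zeta=e^{\beta\Lambda}\zeta$ then satisfy $L_s\tilde\zeta=\mu_0\Lambda\tilde\zeta$. Hence the map $\Theta=\big(\frac{\partial\tilde\zeta}{\partial w}(0)\big)^{-1}\tilde\zeta$ is tangent to the identity and satisfies
\[
L_s\Theta=\mu_0S_0\Theta,\qquad S_0=\frac{\partial s}{\partial w}(0).
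\]
This equation is linear in $\Theta$ and has real coefficients. So the real change of coordinates $(\Theta+\Theta^*)/2$ satisfies it too. The real matrix $S_0$ is similar to $\Lambda$, and hence is similar over $\R$ to a skew-symmetric matrix. Thus the exosystem is orbitally harmonic.
\end{pf}

\begin{remark}
Lemma~\ref{lem:baire} may also be applied to the homogeneous parts $\phi^{[k]}$, viewed as polynomials on $\R^q$. It shows that when the formal solution diverges, its sequence of Taylor polynomials is unbounded at every real $w$ outside a meagre set. The approximations of \cite{HR,Kr} then converge on no neighborhood of the origin, although they remain valid as asymptotic expansions.
\end{remark}

%=====================================================
\section{Examples}\label{sec:examples}
We now apply Theorem~\ref{thm:main} to three classes of exosystems.

\begin{example}
The Duffing oscillator $\dot w_1=w_2$, $\dot w_2=-w_1-aw_1^3$, with $a>0$, is the exosystem of the cart and pendulum example in \cite{AK}. Put $\tilde w_1=w_1\sqrt{1+aw_1^2/2}$ and $\mu=d\tilde w_1/dw_1$. Then
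\[
\dot{\tilde w}_1=\mu w_2,\qquad\dot w_2=-\mu\tilde w_1,
\]
so it is orbitally harmonic. Now add a sinusoid of any frequency $\omega>0$:
\[
\dot w_3=\omega w_4,\qquad\dot w_4=-\omega w_3.
\]
The resulting exosystem is neutrally stable. The period of the Duffing oscillator is a continuous, strictly decreasing function of its amplitude. So the periodic points and the nonperiodic points are both dense near $0\in\R^4$. For $\mu Sw$, on the other hand, the periodic points (equilibria included) either fill a neighborhood of the origin or lie in finitely many proper subspaces. Hence the enlarged exosystem is not orbitally harmonic. By Theorem~\ref{thm:main}(c), the FBI series of \eqref{eqn:test} diverges for a generic reference.\hfill$\square$
\end{example}

\begin{example}
Neutral stability and formal linearizability together do not imply convergence. Choose an irrational $\omega>0$ and increasing sequences of positive integers $m_k,n_k$ with $|m_k-n_k\omega|<e^{-n_k^2}$. On $\C^3=\R^6$, consider
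\[
\dot\zeta_1=i\zeta_1,\qquad\dot\zeta_2=i\omega\zeta_2,\qquad\dot\zeta_3=i(1+A)\zeta_3,\qquad A=\re\sum_k\zeta_1^{m_k}\bar\zeta_2^{\,n_k}.
\]
Each $|\zeta_l|$ is conserved. On each invariant torus the flow is a translation flow or a circle extension of one, so every point is recurrent in both time directions \cite[Chapter 1]{Fu}. The exosystem is therefore neutrally stable. The formal series
\[
\beta_0=\im\sum_k\frac{\zeta_1^{m_k}\bar\zeta_2^{\,n_k}}{m_k-n_k\omega}
\]
satisfies $L_s\beta_0=A$. So the substitution $\zeta_3\mapsto e^{-i\beta_0}\zeta_3$ linearizes the exosystem formally.

Suppose that the exosystem were orbitally harmonic. Apply Lemma~\ref{lem:cofactor} to $f=\zeta_1$ and to $f=\zeta_3$, and subtract. This gives $A=L_s\beta$ with $\beta$ convergent. On setting $\zeta_3=\bar\zeta_3=0$, we find that the coefficient of $\zeta_1^{m_k}\bar\zeta_2^{\,n_k}$ in $\beta$ has modulus at least $e^{n_k^2}/2$. This is impossible, since $m_k=O(n_k)$. So parts (b) and (c) of Theorem~\ref{thm:main} apply.\hfill$\square$
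\end{example}

In dimension four the arithmetic threshold can be identified exactly. An irrational number with continued fraction denominators $q_k$ is a \textit{Bruno number} if $\sum q_k^{-1}\log q_{k+1}<\infty$. Neutral stability is not assumed in the next statement.

\begin{corollary}
Let $\omega>0$ be irrational. The following are equivalent.
\begin{enumerate}
\item[(i)] For every formally linearizable real analytic exosystem on $\R^4$ with eigenvalues $\pm i,\pm i\omega$, every equation \eqref{eqn:cm} has an analytic solution.
\item[(ii)] $\omega$ is a Bruno number.
\end{enumerate}
\end{corollary}
\begin{pf}
The nonzero divisors of the linearization problem have the form $i(m+n\omega)$ with $m,n\in\Z$. If $\omega$ is a Bruno number, Bruno's theorem \cite{Br} states that a formally linearizable analytic field with these eigenvalues is analytically linearizable. Taking the real part of a linearization tangent to the identity gives a real one. So Theorem~\ref{thm:main}(a) applies.

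Suppose that $\omega$ is not a Bruno number. By Yoccoz \cite{Yo}, some holomorphic germ of $(\C,0)$ with multiplier $e^{-2\pi i\omega}$ is not linearizable. By P\'erez-Marco and Yoccoz \cite{PMY}, every germ with this multiplier is conjugate to the holonomy of the separatrix $\zeta_2=0$ of a holomorphic system
\[
\dot\zeta_1=i\zeta_1(1+O(|\zeta|)),\qquad\dot\zeta_2=-i\omega\zeta_2(1+O(|\zeta|)).
\]
The system so obtained is not holomorphically linearizable. It is formally linearizable, because the pair $(i,-i\omega)$ has no resonances. Regard it as an exosystem on $\R^4$. If it were orbitally harmonic, its real-time flow $\Phi_t$ would be a bounded family of holomorphic maps on a fixed neighborhood of $0\in\C^2$. With $\Lambda=\operatorname{diag}(i,-i\omega)$, a limit of the averages $\frac1T\int_0^Te^{-t\Lambda}\Phi_t\,dt$ would then be a holomorphic linearization. This contradiction shows that Theorem~\ref{thm:main}(b) applies, so (i) fails.
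\end{pf}

%=====================================================
\section{Conclusion}
Among real analytic exosystems with spectrum on the imaginary axis, the orbitally harmonic ones are exactly those whose FBI equations have an analytic solution for all analytic plants with hyperbolic zero dynamics and all analytic references. This identifies the full range of validity of the analyticity result in \cite{AK}. For every other such exosystem the Taylor series diverges generically, so a general convergent method cannot consist of raising the degree of an expansion at the origin. Particular plants and references may of course still give a convergent series. Our proof of Theorem~\ref{thm:main}(c) uses the nonlinearity of the zero dynamics, and we do not know whether a single linear plant also detects the condition.

\end{document}
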